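# Beyond the Sparsity Gap: How Far Jacobian Sparsity Can Identify Latent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Type S mechanistic independence identifies latent factors through a *sparsity gap*: at every point, the true factors must give the sparsest basis of the tangent space. We determine how far this requirement is from being necessary. It is exact for linear generators and, on an open dense set, for two scalar factors. With three factors it is already not necessary, because sparse tangent bases need not come from a coordinate system. For $d$ factors, we construct an analytic generator that is the unique sparsest decoder of its observation manifold, although misaligned bases are sparser by a factor of order $d/(\ln d\,\ln\ln d)$. Every tangent space of this manifold has a basis with $O(\ln d\,\ln\ln d)$ nonzero entries per output, yet every decoder has a dense Jacobian. Conversely, we convert sparse tangent bases of an arbitrary generator into coordinates at the loss of a factor $O(d/(\ln d)^{1/3})$. The largest violation of the sparsity gap compatible with identification by sparsity is therefore $d/(\ln d)^{\Theta(1)}$.

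## 1 Introduction

A common way to seek disentangled representations is to choose, among the decoders that reproduce the data, one whose Jacobian has the fewest nonzero entries. Guarantees for this principle must control cancellations, since mixing latent factors can remove entries as well as create them. Several results handle this through an assumption that links the support of the learned Jacobian to that of the true one (Zheng et al., 2022; Zheng & Zhang, 2023; Zheng et al., 2026a).

Matthes et al. (2025) avoid such an assumption. They compare the number $\rho^+$ of nonzero Jacobian entries in the best basis aligned with the factors to the number $\rho^-$ in the best misaligned basis. Their Theorem 4 derives identifiability from *Type S independence*, the condition that $\rho^+<\rho^-$ everywhere. As this comparison accounts for every cancellation, they suggest that it is the "theoretical limiting case".

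However, $\rho^-$ is a minimum over bases chosen separately at each point. A decoder has less freedom, because its partial derivatives are commuting vector fields. A misaligned basis threatens identifiability only if it can be integrated. This raises a quantitative question: **how large can $\rho^+/\rho^-$ be while the sparsest decoder still recovers the true factors?**

Let $\Gamma(d)$ be the supremum of this ratio for $d$ scalar factors. Type S covers ratios below $1$, and no ratio exceeds $d$. We prove that, for large $d$ and an absolute constant $c>0$,

$$
\frac{c\,d}{\ln d\,\ln\ln d}\;\le\;\Gamma(d)\;\le\;\frac{15\,d}{(\ln d)^{1/3}}. \tag{1}
$$

Our contributions are the following.

- We show that Type S is the weakest sufficient condition on individual Jacobian matrices, and that it stops being necessary at three factors.
- We construct manifolds whose tangent spaces are sparse but whose decoders are all dense. Sparsity identifies their factors with no assumption on cancellations.
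- We show that sparse tangent bases always yield coordinates with a loss of $o(d)$, so the construction is optimal up to the power of the logarithm.

**Notation.** Let $[n]=\{1,\dots,n\}$. The Jacobian of $g$ is $J_g$, and $\|\cdot\|_0$ counts nonzero entries. A *generalized permutation matrix* has exactly one nonzero entry in each row and each column. Smooth means $C^\infty$.

## 2 Sparsity and Identifiability

### 2.1 Generators and Decoders

A *generator* is a smooth immersion $g:\mathcal S\to\mathbb R^{d_x}$, where $\mathcal S\subseteq\mathbb R^d$ is nonempty and open and $d\ge2$. Its factors are the coordinates $s_1,\dots,s_d$. We make no assumption on their distribution.

A *decoder* is a map $\hat g=g\circ v$, where $\mathcal Z\subseteq\mathbb R^d$ is open and $v:\mathcal Z\to\mathcal S$ is a local diffeomorphism. It is *locally disentangled* if $J_v$ is a generalized permutation matrix everywhere. Equivalently, $v$ is locally a permutation followed by coordinatewise maps.

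**Definition 1 (Sparsity identifiability).** A generator $g$ is *sparsity-identifiable* if every decoder satisfying

$$
\|J_{\hat g}(z)\|_0\le\|J_g(v(z))\|_0\qquad\text{for all }z\in\mathcal Z \tag{2}
$$

is locally disentangled.

Inequality (2) is the sparsity constraint in Theorem 3 of Matthes et al. (2025). The property passes to open subsets of $\mathcal S$. Requiring $v$ to be onto would not change it: after squeezing $\mathcal Z$ and $\mathcal S$ coordinatewise into disjoint cubes, we can adjoin a copy of $g$ to any decoder.

### 2.2 The Sparsity Gap

For scalar factors, $\rho^+(s)=\|J_g(s)\|_0$. The number $\rho^-(s)$ is the minimum of $\|J_g(s)B\|_0$ over invertible $B$ that are not generalized permutation matrices. We write $\rho=\min(\rho^+,\rho^-)$ for the minimum over all bases.

We call $s$ *regular* if every set of rows of $J_g$ has constant rank near $s$. These finitely many ranks are lower semicontinuous, so the regular points form an open dense set.

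**Proposition 1 (Where Type S is exact).**

1. *If $\rho^+<\rho^-$ on $\mathcal S$, then $g$ is sparsity-identifiable.*
2. *The converse holds for linear $g$.*
3. *If $d=2$ and $g$ is sparsity-identifiable, then $\rho^+<\rho^-$ at every regular point.*

Part 1 restates the scalar case of Theorem 4 of Matthes et al. (2025). By part 2, a set of matrices $\mathcal J$ for which the condition "$J_g(s)\in\mathcal J$ for all $s$" guarantees sparsity identifiability can contain no full-rank matrix that violates Type S. Any improvement must therefore use how the Jacobian varies. Example 1 in Appendix B does so with three factors and a quadratic generator.

**Definition 2 (Largest violation).** $\Gamma(d)$ is the supremum of all $\gamma$ such that some sparsity-identifiable generator with $d$ factors satisfies $\rho^+(s)\ge\gamma\,\rho^-(s)$ throughout its domain.

## 3 Identifiability without a Sparsity Gap

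### 3.1 Sparse Tangent Spaces with Dense Decoders

**Theorem 1 (Construction).** *For every sufficiently large $d$ there is a real-analytic embedding $g:\mathbb R^d\to\mathbb R^{d_x}$, with $d_x\le d^5$, such that:*

1. *$\rho(s)=O(d_x\ln d\,\ln\ln d)$ for every $s$, with an absolute constant.*
2. *For every $C^1$ submersion $v$ from an open set $\mathcal Z\subseteq\mathbb R^{d_z}$ to $\mathbb R^d$, we have $\|J_{g\circ v}\|_0\ge d_xd/240$ on an open dense subset of $\mathcal Z$.*
3. *$g$ is sparsity-identifiable, even among $C^1$ decoders.*

Part 2 allows $d_z>d$ and arbitrarily small domains. Neither spare latent dimensions nor a finer atlas can produce a sparse decoder.

Intuitively, we place a group of outputs at each vertex of a sparse graph and impose one nonlinear equation per edge. To first order, each edge has a motion that affects only its two endpoints. The equations are chosen so that, in any decoder, one endpoint of each edge depends on all the latent coordinates of the other. A decoder thus orients the graph, and dependencies accumulate along directed paths. On a suitable graph, they spread widely under every acyclic orientation. The proof is in Appendix A.2.

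### 3.2 From Sparse Bases to Sparse Coordinates

The next result holds for every generator and limits all constructions of this kind.

**Theorem 2 (Integration of sparse bases).** *Let $s_0$ be a regular point of a generator $g$. There is a diffeomorphism $v$ from a neighborhood of $0\in\mathbb R^d$ onto a neighborhood of $s_0$, with $v(0)=s_0$, such that*

$$
\|J_{g\circ v}(z)\|_0\le\frac{15\,d}{(\ln d)^{1/3}}\;\rho(s_0)\qquad\text{for all }z.
$$

The proof, in Appendix A.3, lets a small set of outputs become dense. For a suitable choice of this set, few pairs of basis directions obstruct each other's integration. Composing their flows in a random order then keeps most dependencies from spreading.

### 3.3 The Largest Violation

**Theorem 3.** *The bounds (1) hold for all sufficiently large $d$. In particular, $\Gamma(d)=d/(\ln d)^{\Theta(1)}$. Moreover, every sparsity-identifiable generator satisfies*

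$$
\rho^+(s)\le 15\,d\,(\ln d)^{-1/3}\rho^-(s)\qquad\text{at every regular point }s.
$$

## 4 Discussion

### 4.1 What Identifies the Factors

Outside a closed nowhere dense set, the linearization of the generator in Theorem 1 is not sparsity-identifiable, by Proposition 1. The guarantee thus cannot be read from a single Jacobian matrix or from its support. Parts 1 and 2 also show that no decoder of this manifold has Type S independent scalar factors. Imposing Type S is infeasible there, whereas minimizing the number of nonzero entries recovers every factor.

The generator contains copies of the latent coordinates, similar to the anchor features of Moran et al. (2022). They make up a vanishing fraction of the outputs and break ties among dense decoders. They do not suffice for Definition 1, since the linearization contains them too. The essential step is to prove that no decoder can profit from the available cancellations.

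### 4.2 Limitations

We do not determine the exponent of the logarithm in (1), which lies between $1/3$ and $1+o(1)$. Like Type S, our results concern exact zeros and exact reconstruction. The nonlinear terms in the construction may be arbitrarily small, so we claim no robustness to approximation. The generator is an extremal example and is not intended as a model of images.

## 5 Related Work

The closest result is the Type S theorem of Matthes et al. (2025). Their Type M theorem also uses (2), but assumes that supports combine without cancellation for the learned decoder. The structural results of Zheng et al. (2022), Zheng & Zhang (2023) and Zheng et al. (2026a) include related support conditions. Zheng et al. (2026b) minimize Jacobian support over a remaining rotation, and Park et al. (2026) study nonlinear task sparsity for binary latents. We are not aware of earlier bounds comparing sparsest tangent bases with sparsest coordinate systems.

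Several tools come from other areas. Sparse graphs whose acyclic orientations all have large transitive closures were studied by Bollobás & Brightwell (1987) and Alon & Azar (1988). Lemma 1 is a weak form of their results, which we prove by a standard expander pruning argument. Hypersurfaces without large grids appear in Blagojević et al. (2013), and Lemma 2 is a version with bounded gradient. The choice of outputs in Theorem 2 adapts the pinning argument of Montanari (2008) and Raghavendra & Tan (2012), with rank in place of entropy. The count of increasing paths in a random order follows Nguyen & Onak (2008).

## 6 Conclusion

The sparsity gap is the exact limit of criteria that examine one Jacobian matrix at a time. Because decoders must also be integrable, sparsity can identify factors that violate the gap by a ratio of $d/(\ln d)^{\Theta(1)}$, and not by more. The exact power of the logarithm and a robust version of the result remain open.

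## A Proofs

Nonzero entries of a continuous matrix stay nonzero nearby. Hence, for every $s_0$,

$$
\|J_g(s)\|_0\ge\rho^+(s_0)\qquad\text{for }s\text{ near }s_0. \tag{3}
$$

### A.1 Proof of Proposition 1

For part 1, inequality (2) gives $\|J_gJ_v\|_0\le\rho^+<\rho^-$. So $J_v$ is a generalized permutation matrix.

For part 2, suppose $\rho^-\le\rho^+$ and let $B$ attain $\rho^-$. Then $v(z)=Bz$ gives an entangled decoder satisfying (2).

For part 3, suppose $\rho^-(s_0)\le\rho^+(s_0)$ at a regular point, and let the misaligned basis $u_1,u_2$ attain $\rho^-(s_0)$. The rows of $J_g$ that annihilate $u_i$ at $s_0$ have constant rank nearby. So $u_i$ extends to a smooth vector field $X_i$ annihilated by the same rows.

By the flow-box theorem, there are functions $z_1,z_2$ with nonzero differentials and $X_2z_1=X_1z_2=0$. They form a local chart whose coordinate fields are multiples of $X_1,X_2$. The resulting decoder is entangled and has at most $\rho^-(s_0)$ nonzero Jacobian entries. By (3), it satisfies (2) on a small domain. ∎

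### A.2 Proof of Theorem 1

Consider a loopless multigraph with a linear order $\prec$ on its vertices. Let $R_\prec(q)$ consist of $q$ and all vertices from which an increasing path leads to $q$. Let $\kappa_\prec(q)$ be the number of edges with an endpoint in $R_\prec(q)$, and set

$$
\kappa=\min_{\prec}\sum_q\kappa_\prec(q).
$$

**Lemma 1.** *For large $d$ there is a loopless multigraph with $d$ edges, $n=\Theta(d/(\ln d\,\ln\ln d))$ vertices and no isolated vertex, such that $\kappa\ge nd/60$.*

*Proof.* Set

$$
t=4\lceil\log_2d\rceil,\qquad k=\Big\lfloor\frac{d}{200\,t^2\ln t}\Big\rfloor,\qquad n=6kt.
$$

Draw $\lfloor d/2\rfloor$ edges independently and uniformly. Each joins two given disjoint $k$-sets with probability at least $2k^2/n^2=1/(18t^2)$. The number of pairs of $k$-sets is at most $(6et)^{2k}\le t^{4k}\le\exp(d/(50t^2))$. Since $\lfloor d/2\rfloor/18>d/50$, a union bound gives an outcome in which

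$$
\text{any two disjoint }k\text{-sets are joined by an edge.} \tag{4}
$$

Distribute the remaining $\lceil d/2\rceil$ edges as evenly as possible over a perfect matching. Every degree is then at least $\lfloor d/n\rfloor\ge d/(2n)$.

Fix any order and cut it into increasing layers $V_1,\dots,V_t$ of $6k$ vertices each. We construct $Y_i\subseteq V_i$ with $|Y_i|\ge5k$ such that every nonempty $U\subseteq Y_{i+1}$ with $|U|\le k$ has more than $2|U|$ neighbors in $Y_i$.

Start with $Y_1=V_1$. Given $Y_i$, let $U_0\subseteq V_{i+1}$ be a largest set that has size at most $2k$ and at most $2|U_0|$ neighbors in $Y_i$. If $|U_0|\ge k$, then (4) gives it more than $|Y_i|-k\ge4k$ neighbors there, which is impossible. So $|U_0|<k$. Put $Y_{i+1}=V_{i+1}\setminus U_0$. A set $U$ violating the required expansion could be added to $U_0$, contradicting maximality.

Now let $q\in Y_i$ with $i>3t/4$. By induction on $j$, the set $R_\prec(q)$ contains at least $\min(2^j,k)$ vertices of $Y_{i-j}$. For $j=t/4$, this gives $k$ vertices in a layer of index greater than $t/2$. Applying (4) to the first $t/2$ layers yields $|R_\prec(q)|\ge n/2-k\ge n/3$. The degree bound then gives $\kappa_\prec(q)\ge d/12$.

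There are at least $5n/24$ such vertices $q$, so $\sum_q\kappa_\prec(q)\ge5nd/288\ge nd/60$. ∎

**Lemma 2.** *Let $\ell$ be a linear form on $\mathbb R^{n_1}\times\mathbb R^{n_2}$. There is a real-analytic function $f$ with $\sup\|\nabla f\|_1\le1/2$ such that $\{\ell=f\}$ contains no product of two infinite sets.*

*Proof.* Let $r=n_1+n_2+1$, and let $\mathcal P$ be the space of polynomials $P(a,b)$ of degree at most $r-1$ in $a$ and at most $r-1$ in $b$. Put $f_P=e^{-|a|^2-|b|^2}P$.

For distinct $a_1,\dots,a_r$ and distinct $b_1,\dots,b_r$, the linear map $P\mapsto(f_P(a_i,b_j))_{i,j}$ is onto $\mathbb R^{r\times r}$, as products of interpolation polynomials show. Consider the tuples $(P,(a_i),(b_j))$ with such distinct points and with $f_P(a_i,b_j)=\ell(a_i,b_j)$ for all $i,j$. By the regular value theorem, they form a manifold of dimension

$$
\dim\mathcal P+r(n_1+n_2)-r^2<\dim\mathcal P.
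$$

Its projection to $\mathcal P$ has measure zero. Any sufficiently small $P$ outside the projection gives the required $f=f_P$. ∎

*Proof of Theorem 1.* Take the multigraph of Lemma 1, label its edges by $[d]$, and fix an order $\prec$ attaining $\kappa$. Let $E(q)$ be the set of edges at $q$.

**Step 1.** *Definition of the generator.*

Each vertex $q$ carries a vector $y_q\in\mathbb R^{E(q)}$. For an edge $e$ with endpoints $p\prec q$, use Lemma 2 to choose $f_e$ so that the solution set of

$$
y_{q,e}-y_{p,e}=f_e(y_p,y_q) \tag{5}
$$

contains no product of two infinite sets.

Given $s\in\mathbb R^d$, define the vectors $y_q(s)$ in increasing order of $q$ by

$$
y_{q,e}=\begin{cases}s_e,&q\text{ is the earlier endpoint of }e,\\ s_e+f_e(y_p,y_q),&e\text{ joins }q\text{ to }p\prec q.\end{cases}
$$

The right side is a $\tfrac12$-contraction in $y_q$ for the maximum norm. So the solution exists and is unique, and it is analytic by the implicit function theorem. It satisfies all equations (5). By induction, $y_q$ depends only on the $\kappa_\prec(q)$ coordinates $s_e$ whose edges meet $R_\prec(q)$.

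Put $M=nd^2+1$ and $N=Md$. Let $A_q$ be the $N\times|E(q)|$ Vandermonde matrix with nodes $1,\dots,N$. A nonzero polynomial of degree less than $d$ has fewer than $d$ roots, so

$$
\|A_q\xi\|_0\ge N-d\qquad\text{for all }\xi\ne0. \tag{6}
$$

Define

$$
g(s)=\Big(\big(A_q\,y_q(s)\big)_q,\ \underbrace{s,\dots,s}_{M\text{ copies}}\Big).
$$

This is an analytic embedding with $d_x=(n+1)N\le d^5$ for large $d$. It satisfies

$$
\|J_g(s)\|_0\le N\kappa+Md\qquad\text{for all }s. \tag{7}
$$

**Step 2.** *Every tangent space has a sparse basis.*

Differentiating (5) gives two expressions for the same one-form on $\mathbb R^d$:

$$
\theta_e:=\mathrm dy_{p,e}+\partial_{y_p}f_e\cdot \mathrm dy_p=\mathrm dy_{q,e}-\partial_{y_q}f_e\cdot \mathrm dy_q.
$$

At each vertex $q$ we can therefore write $(\theta_e)_{e\in E(q)}=(\mathrm{Id}+Q_q(s))\,\mathrm dy_q$, where every row of $Q_q(s)$ has $\ell_1$-norm at most $1/2$. The matrix $\mathrm{Id}+Q_q(s)$ is invertible. Hence, at every point,

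$$
\operatorname{span}\{\mathrm dy_{q,e}:e\in E(q)\}=\operatorname{span}\{\theta_e:e\in E(q)\}. \tag{8}
$$

Each $s_e$ is a component of some $y_q$. So the $d$ forms $\theta_e$ span the cotangent space and form a basis of it.

By (8), the dual basis vector belonging to $e$ changes $y_q$ only if $q$ is an endpoint of $e$. Its image under $J_g$ has at most $2N+Md=3N$ nonzero entries. Thus

$$
\rho(s)\le3Nd\le3d_x\,d/n,
$$

which proves part 1.

**Step 3.** *Every decoder orients the graph.*

Let $v:\mathcal Z\to\mathbb R^d$ be a $C^1$ submersion and put $\hat y_q=y_q\circ v$. Remove from $\mathcal Z$ the boundaries of the finitely many open sets $\{\partial\hat y_q/\partial z_\alpha\ne0\}$. The remaining set $\mathcal Z_0$ is open and dense.

Each point of $\mathcal Z_0$ lies in an open box on which every vector $\partial\hat y_q/\partial z_\alpha$ is either identically zero or nowhere zero. Fix such a box, and let $L_q$ be the set of indices $\alpha$ for which this vector is nowhere zero.

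We claim that $L_p\subseteq L_q$ or $L_q\subseteq L_p$ whenever $p$ and $q$ are adjacent. Otherwise, choose $\alpha\in L_p\setminus L_q$ and $\beta\in L_q\setminus L_p$, and vary only $z_\alpha$ and $z_\beta$. Then $\hat y_p$ is a nonconstant continuous function of $z_\alpha$ alone, and $\hat y_q$ is a nonconstant continuous function of $z_\beta$ alone. The pairs $(\hat y_p,\hat y_q)$ fill a product of two infinite sets on which (5) holds. This contradicts the choice of $f_e$.

**Step 4.** *Every decoder is dense.*

Let $\prec'$ order the vertices by nondecreasing $|L_q|$. By Step 3, adjacent vertices $p\prec'q$ satisfy $L_p\subseteq L_q$. Hence $L_p\subseteq L_q$ for all $p\in R_{\prec'}(q)$.

The differentials of the components of these $\hat y_p$ therefore lie in $\operatorname{span}\{\mathrm dz_\alpha:\alpha\in L_q\}$. By (8), and because $v$ is a submersion, they span a space of dimension $\kappa_{\prec'}(q)$. Thus $|L_q|\ge\kappa_{\prec'}(q)$, and $\sum_q|L_q|\ge\kappa$. With (6), we obtain

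$$
\|J_{g\circ v}(z)\|_0\ge(N-d)\kappa+M\|J_v(z)\|_0\qquad\text{for }z\in\mathcal Z_0. \tag{9}
$$

Since $(N-d)\kappa\ge Nnd/120\ge d_xd/240$, part 2 follows.

**Step 5.** *A decoder satisfying (2) is disentangled.*

Let $d_z=d$ and assume (2). Combining (7), (9) and $\kappa\le nd$ gives

$$
M\|J_v(z)\|_0\le Md+d\kappa<M(d+1)\qquad\text{for }z\in\mathcal Z_0.
$$

So $\|J_v\|_0\le d$ on a dense set, and hence everywhere by continuity of $J_v$. An invertible $d\times d$ matrix with at most $d$ nonzero entries is a generalized permutation matrix. This proves part 3. ∎

### A.3 Proof of Theorem 2

We work near $s_0$, where all sets of rows of $J_g$ have constant rank, and shrink the neighborhood finitely many times. Let the basis $u_1,\dots,u_d$ attain $W:=\rho(s_0)$. Denote its column and row supports by

$$
\Omega_i=\{k:(\mathrm dg_k)_{s_0}(u_i)\ne0\},\qquad \Lambda_k=\{i:k\in\Omega_i\}.
$$

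Then $\sum_i|\Omega_i|=\sum_k|\Lambda_k|=W$. Rows that vanish at $s_0$ vanish nearby, and we discard them. At most $W$ rows remain.

Set $w=(\tfrac12\ln d)^{1/3}$. Call row $k$ *light* if $|\Lambda_k|\le w$. At most $W/w$ rows are not light. For $I\subseteq[d]$, define

$$
C_I=\operatorname{span}\{\mathrm dg_k:k\text{ light},\ \Lambda_k\cap I=\varnothing\},\qquad r(I)=\dim C_I,
$$

and let $D_I$ be the annihilator of $C_I$ in the tangent space. It is a smooth distribution of constant rank. Its sections are the vector fields that annihilate a given family of functions, so they are closed under Lie brackets.

Write $I+i$ for $I\cup\{i\}$ and put

$$
b_{ij}(I)=\dim(C_{I+i}\cap C_{I+j})-r(I+i+j)\ \ge0.
$$

This number is determined by ranks of sets of rows, so it is constant near $s_0$. It vanishes exactly when $D_{I+i}+D_{I+j}=D_{I+i+j}$.

**Step 1.** *There is a set $I$ with*

$$
\sum_{i,j\in[d]}b_{ij}(I)\le6w^2d\qquad\text{and}\qquad\sum_{i\in I}|\Omega_i|\le3W/w. \tag{10}
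$$

For any $I$, choose a basis $B_I$ of $C_I$ among the rows that define it. We regard $B_I$ as a set of at most $d$ row indices. Rows in $B_I\setminus\Omega_i$ lie in $C_{I+i}$. Therefore the potential

$$
\Phi(I)=\sum_i\big(r(I)-r(I+i)\big)
$$

satisfies $0\le\Phi(I)\le\sum_i|B_I\cap\Omega_i|\le wd$. For the same reason,

$$
\sum_{i,j}\big(r(I)-\dim(C_{I+i}+C_{I+j})\big)\le\sum_{i,j}|B_I\cap\Omega_i\cap\Omega_j|\le w^2d. \tag{11}
$$

The dimension formula for an intersection gives

$$
\begin{aligned}
b_{ij}(I)={}&\big[r(I+j)-r(I+i+j)\big]-\big[r(I)-r(I+i)\big]\\
&+\big[r(I)-\dim(C_{I+i}+C_{I+j})\big].
\end{aligned}
$$

Summing and using (11), we find

$$
\sum_{i,j}b_{ij}(I)\le\sum_j\big(\Phi(I+j)-\Phi(I)\big)+w^2d.
$$

Let $T=\lceil d/w\rceil$. Draw $j_1,\dots,j_T$ independently and uniformly from $[d]$, and put $I_t=\{j_1,\dots,j_t\}$. Take $I=I_\tau$ for an independent uniform $\tau\in\{0,\dots,T-1\}$. Telescoping yields

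$$
\mathbb E\sum_{i,j}b_{ij}(I)\le\frac dT\,\mathbb E\big[\Phi(I_T)-\Phi(\varnothing)\big]+w^2d\le2w^2d.
$$

Also, $\mathbb E\sum_{i\in I}|\Omega_i|\le(T-1)W/d\le W/w$. By Markov's inequality, each bound in (10) fails with probability at most $1/3$. So some $I$ satisfies both.

Fix this $I$. Define a graph on $[d]$ by joining distinct $i,j$ if $b_{ij}(I)>0$ or $B_I\cap\Omega_i\cap\Omega_j\ne\varnothing$. By (10) and (11), its degrees sum to at most $7w^2d$.

**Step 2.** *There are sections $X_i$ of $D_{I+i}$, with $X_i(s_0)=u_i$, whose local flows preserve $D_{I+j}$ for every $j\neq i$ not adjacent to $i$.*

By definition, $u_i\in D_{I+i}(s_0)$. Within $D_{I+i}$, the common kernel of the rows in $B_I\cap\Omega_i$ is $D_I$. Choose $T_i\subseteq B_I\cap\Omega_i$ whose rows form a basis of the dual of $D_{I+i}/D_I$ at $s_0$, and hence nearby.

The bundle map $(\mathrm dg_k)_{k\in T_i}:D_{I+i}\to\mathbb R^{T_i}$ is onto. So $u_i$ extends to a smooth section $X_i$ such that $X_ig_k$ is constant for every $k\in T_i$.

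Let $j\ne i$ be nonadjacent to $i$, and let $Y$ be a section of $D_{I+j}$. Both $X_i$ and $Y$ are sections of $D_{I+i+j}$, so their bracket is too. As $b_{ij}(I)=0$, we can write at each point

$$
[X_i,Y]=\xi+\eta,\qquad\xi\in D_{I+i},\quad\eta\in D_{I+j}.
$$

Every $k\in T_i$ belongs to $B_I\setminus\Omega_j$. Hence $Yg_k=0$ and $\mathrm dg_k(\eta)=0$. It follows that

$$
\mathrm dg_k(\xi)=X_i(Yg_k)-Y(X_ig_k)=0\qquad\text{for all }k\in T_i.
$$

Thus $\xi\in D_I\subseteq D_{I+j}$, and $[X_i,Y]$ is a section of $D_{I+j}$.

Consequently, the pullbacks of a local frame of $D_{I+j}$ along the flow of $X_i$ satisfy a linear differential equation among themselves. Their span is therefore constant in time, so the flow preserves $D_{I+j}$.

**Step 3.** *Dependencies spread only along increasing paths.*

Let $\varphi_i^t$ be the flow of $X_i$. For an ordering $i_1,\dots,i_d$ of $[d]$, set

$$
v(z)=\varphi_{i_1}^{z_{i_1}}\circ\cdots\circ\varphi_{i_d}^{z_{i_d}}(s_0).
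$$

The columns of $J_v(0)$ are $u_1,\dots,u_d$, so $v$ is a diffeomorphism near $0$.

Let $k$ be a light row with $\Lambda_k\cap I=\varnothing$. We claim that $g_k\circ v$ can depend on $z_j$ only if a path that is increasing in this ordering leads from $\Lambda_k$ to $j$. Paths of length zero are allowed.

For small $z$, put $f_0=g_k$ and $f_l=f_{l-1}\circ\varphi_{i_l}^{z_{i_l}}$. Put $\Sigma_0=\Lambda_k$. If $i_l\in\Sigma_{l-1}$, obtain $\Sigma_l$ by adding all neighbors of $i_l$. Otherwise let $\Sigma_l=\Sigma_{l-1}$. We show by induction that

$$
\mathrm df_l\text{ annihilates }D_{I+j}\quad\text{for all }j\notin\Sigma_l.
$$

For $l=0$, this follows from the definition of $C_{I+j}$. The induction step has two cases.

*Case 1: $i_l\notin\Sigma_{l-1}$.* Then $X_{i_l}f_{l-1}=0$, so $f_l=f_{l-1}$. In particular, $g_k\circ v$ does not depend on $z_{i_l}$.

*Case 2: $i_l\in\Sigma_{l-1}$.* Any $j\notin\Sigma_l$ is distinct from $i_l$ and not adjacent to it. By Step 2, the flow preserves $D_{I+j}$, which $\mathrm df_{l-1}$ annihilates.

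So $g_k\circ v$ can depend on $z_{i_l}$ only if $i_l\in\Sigma_{l-1}$. Unwinding the definition of $\Sigma_{l-1}$ gives the claimed path.

**Step 4.** *Choice of the ordering.*

At most $7d/w$ vertices have degree greater than $w^3$. Put them last, and order the other, low-degree vertices uniformly at random. An increasing path that ends at a low-degree vertex uses only low-degree vertices.

From a given start there are at most $w^{3l}$ paths with $l$ edges through low-degree vertices. Each is increasing with probability $1/(l+1)!$. The expected number of low-degree vertices reached is therefore at most $e^{w^3}=\sqrt d$.

Sum over the rows $k$ of Step 3 and over the starting points in $\Lambda_k$. For some ordering, these rows have at most $W\sqrt d$ nonzero entries in the low-degree columns. They have at most $7Wd/w$ in the other columns. By (10), at most $W/w+3W/w$ rows are not covered by Step 3, and each has at most $d$ entries. In total,

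$$
\|J_{g\circ v}(z)\|_0\le W\Big(\frac{11d}{w}+\sqrt d\Big)\le\frac{15\,d}{(\ln d)^{1/3}}\,W,
$$

because $11\cdot2^{1/3}<14$ and $(\ln d)^{1/3}\le\sqrt d$. ∎

### A.4 Proof of Theorem 3

Take the generator of Theorem 1. Part 2 with $v=\mathrm{id}$ gives an open cube on which $\rho^+\ge d_xd/240$. For large $d$, part 1 gives $\rho<\rho^+$ on this cube, so $\rho^-=\rho=O(d_x\ln d\,\ln\ln d)$ there. The restriction of $g$ to the cube is sparsity-identifiable by part 3. This proves the lower bound.

Now let $g$ be any generator, and suppose that $\rho^+(s_0)>15d(\ln d)^{-1/3}\rho^-(s_0)$ at a regular point. Theorem 2 gives a decoder with fewer than $\rho^+(s_0)$ nonzero Jacobian entries at every point. By (3), it satisfies (2) on a small domain. The matrix $J_v(0)$ is not a generalized permutation matrix, since it changes the number of nonzero entries of $J_g(s_0)$. So $g$ is not sparsity-identifiable. Every generator has regular points, and the upper bound follows. ∎

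## B Examples

**Example 1 (Three factors suffice).** On $\mathcal S=(0,\infty)^3$, put

$$
y=(s_1,s_2),\qquad y'=(s_3,\ s_2+s_1s_3).
$$

Let $g:\mathcal S\to\mathbb R^{32}$ consist of the outputs $y_1+ky_2$ and $y'_1+ky'_2$ for $k=1,\dots,7$, followed by six copies of $s$.

*Type S fails everywhere.* We have $\rho^+=14+21+18=53$. The misaligned basis

$$
(1,-s_3,0),\qquad(0,1,0),\qquad(0,0,1)
$$

gives columns with at most $19$, $20$ and $13$ nonzero entries. Thus $\rho^-\le52<\rho^+$ at every point.

*Sparsity identifies the factors.* The relation $y'_2=y_2+y_1y'_1$ says that the point $y$ lies on the line with parameters $y'$. Two distinct points lie on only one line, so the solution set contains no product of two infinite sets.

Let $g\circ v$ be any decoder. As in Step 3 of Appendix A.2, near each point of an open dense set, the sets $L$ and $L'$ of coordinates on which $y\circ v$ and $y'\circ v$ depend are nested. Both maps have rank two, and together they have rank three. Hence $|L|+|L'|\ge5$.

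A nonzero vector in $\mathbb R^2$ is annihilated by at most one of the seven linear forms. So $\|J_{g\circ v}\|_0\ge30+6\|J_v\|_0$ on the dense set. Under (2), this forces $\|J_v\|_0\le3$ there, and hence everywhere. The decoder is locally disentangled.
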